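\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\PP}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\oP}{o_{\rm P}(1)}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}

\begin{document}

\title{An elementary proof of local asymptotic optimality for tests of circular symmetry about a known direction against $k$-sine-skewed alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the main theorem of Ley and Verdebout~(2014), which concerns the studentized $k$th sine moment of i.i.d.\ angles about a known direction. The theorem gives the limit laws of this statistic under reflective symmetry and under local sine-skewed alternatives. It also asserts that the associated test is locally and asymptotically maximin against $k$-sine-skewed alternatives, for the same $k$. We derive the limit laws from two exact moment identities and the central limit theorem, and the maximin bound from one pointwise inequality of Neyman--Pearson type. The argument uses no quadratic mean differentiability, contiguity or convergence of experiments, and asks nothing of the base density beyond symmetry. We also give a separate short proof of the uniform local asymptotic normality theorem on which the original argument rests, for a.e.\ positive symmetric base densities whose square root is differentiable in quadratic mean.
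\end{abstract}
Keywords: Circular statistics, maximin tests, Neyman--Pearson lemma, sine-skewed distributions, tests for symmetry

\section{Introduction}\label{intro}

Many experiments with angular responses come with a distinguished direction, such as that of a target shown to an animal. One of the first questions about the data is then whether they are symmetric about this direction. A natural way to decide is to compute a sine moment about it and divide by an estimate of its standard deviation. Pewsey~(2004) proposed this test for the second sine moment. Ley and Verdebout~(2014), hereafter LV, showed that the test based on the $k$th sine moment is locally and asymptotically maximin against the $k$-sine-skewed distributions of Umbach and Jammalamadaka~(2009), simultaneously for all base densities in their class. This is their Theorem~3.1 (we use the numbering of the 2013 arXiv version).

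The proofs of this result that we know of all pass through Le Cam's theory. There are three variants:
\begin{itemize}
\item LV establish quadratic mean differentiability in location and skewness, and deduce uniform local asymptotic normality (ULAN) from results of Swensen~(1985) and Garel and Hallin~(1995). Local powers then come from contiguity and Le Cam's third lemma, and optimality from convergence to a Gaussian shift experiment.
\item Anastasiou \emph{et al.}~(2025) extend the theorem to the torus, for smooth base densities. They replace the first step with a general result on quadratic mean differentiability of products, and give a second proof of the null limit by Stein's method. Optimality is again derived from ULAN.
\item Since the center is known, one can expand the likelihood in the skewness parameter alone, as LV do for the uniform base density in their Section~6, and then quote textbook results (van der Vaart~1998, Chapters~6 and~15; Lehmann and Romano~2005, Chapters~12 and~13). This still calls on the third lemma, on a theorem that represents limiting power functions in the Gaussian experiment, and on the solution of the Gaussian maximin problem.
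\end{itemize}
Le Cam's theory is likewise the framework of the related tests of Meintanis and Verdebout~(2019), Ameijeiras-Alonso \emph{et al.}~(2021) and Ley and Loizidou~(2026).

Our aim is to prove the whole theorem from the central limit theorem, Chebyshev's inequality and the basic rules for convergence in distribution. Two observations suffice. First, sine-skewing shifts the mean of a sine by an explicit amount and leaves its second moment unchanged. The statistic can therefore be studied directly under the alternative, and nothing has to be transferred from the null. Second, a weighted sum of the error probabilities of any test is at least the null expectation of a \emph{bounded} continuous function of a likelihood ratio. The limit of this expectation is given by the central limit theorem, and it is exactly the bound required.

Both observations have classical sources. The invariance of even functions under skewing is a basic property of skew-symmetric laws (Azzalini and Capitanio~2003). The bound on the errors is that of Neyman and Pearson~(1933), applied to a least favorable two-point mixture (Lehmann and Romano~2005, Chapter~8). Its continuity under weak convergence of likelihood ratios is familiar from the theory of binary experiments (Le Cam~1986), and direct Neyman--Pearson arguments are standard for one-sided asymptotic problems (Lehmann and Romano~2005, Section~13.3). What we add is their combination into a short and complete proof of the theorem of LV. As a by-product, the base density need not be smooth, positive or unimodal.

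Section~\ref{sine} introduces the model, states its ULAN property and spells out the notion of optimality. The main theorem is stated in Section~\ref{known}, and Section~\ref{fc} comments on one-sided tests. The proof of the main theorem is in Appendix~\ref{appB}. It makes no use of ULAN, but that property is needed when the center is unknown, so we prove it separately in Appendix~\ref{appA}.

\section{$k$-sine-skewed models and their likelihood ratios}\label{sine}

\subsection{The densities and two elementary facts}\label{dens}

Fix an integer $k\geq1$. Let $\mathcal S$ be the set of even, $2\pi$-periodic functions $f\geq0$ with $\int f=1$, where integrals without limits are over $[-\pi,\pi]$. The class $\mathcal F$ used by LV consists of the members of $\mathcal S$ that are a.e.\ positive and unimodal at $0$. For $f\in\mathcal S$, a direction $\theta$ and $\lambda\in(-1,1)$, the \emph{$k$-sine-skewed density} is
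\[
x\mapsto f(x-\theta)\bigl(1+\lambda\sin(k(x-\theta))\bigr).
\]
We write $\PP^{(n)}_{\theta,\lambda;f,k}$ for the law of $n$ independent angles $X_1,\dots,X_n$ with this density, and $\PP^{(n)}_{\theta,0;f}$ when $\lambda=0$. For an integer $k'\geq1$, put
\[
S_i:=\sin(k(X_i-\theta)),\qquad C_f(k,k'):=\int\sin(kx)\sin(k'x)f(x)\,dx,\qquad \gamma_f:=C_f(k,k)>0 .
\]

The functions $\sin(kx)f(x)$ and $\sin^2(kx)\sin(k'x)f(x)$ are odd and integrate to zero. This gives the first fact we need:
\begin{equation}\label{moments}
\E[S_i]=\lambda C_f(k,k')\quad\text{and}\quad \E[S_i^2]=\gamma_f\qquad\text{under }\PP^{(n)}_{\theta,\lambda;f,k'}.
\end{equation}
The second follows from the power series of the logarithm:
\begin{equation}\label{log}
\bigl|\log(1+w)-w+w^2/2\bigr|\leq|w|^3\qquad\text{for }|w|\leq1/2 .
\end{equation}

\subsection{The ULAN property}\label{sec:ulan}

Perturbing $\theta$ requires some regularity of the base density. We work under the weaker of the two conditions considered by LV, their Assumption~(A$^{\rm min}$). It is used only for Theorem~\ref{ULAN}.

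\medskip
Assumption (Q). The density $f_0\in\mathcal S$ is a.e.\ positive, and there is a $2\pi$-periodic function $\varphi$ with $\int\varphi^2f_0<\infty$ such that $r:=f_0^{1/2}$ satisfies
\[
\int\Bigl(r(x-t)-r(x)-\frac t2\,\varphi(x)r(x)\Bigr)^2dx=o(t^2)\qquad\text{as }t\to0 .
\]

\begin{theor}[LV, Theorem 2.1]\label{ULAN}
Let $f_0$ satisfy Assumption~(Q), and put
\[
g(x):=\begin{pmatrix}\varphi(x)\\ \sin(kx)\end{pmatrix},\qquad
\Delta_n(\theta):=\frac1{\sqrt n}\sum_{i=1}^ng(X_i-\theta),\qquad
\Gamma:=\int gg^\top f_0 .
\]
Let $\theta_n$ be any sequence of directions and $\tau_n=(\tau_{n1},\tau_{n2})^\top$ any bounded sequence in $\mathbb R^2$. Then, under $\PP^{(n)}_{\theta_n,0;f_0}$, we have $\Delta_n(\theta_n)\tod\mathcal N_2(0,\Gamma)$ and
\begin{equation}\label{lan}
\Lambda_n:=\log\frac{d\PP^{(n)}_{\theta_n+\tau_{n1}/\sqrt n,\;\tau_{n2}/\sqrt n;f_0,k}}{d\PP^{(n)}_{\theta_n,0;f_0}}
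=\tau_n^\top\Delta_n(\theta_n)-\frac12\tau_n^\top\Gamma\tau_n+\oP .
\end{equation}
\end{theor}

Assumption~(Q) holds with $\varphi=-\dot f_0/f_0$ whenever $f_0\in\mathcal S$ is a.e.\ positive and absolutely continuous, with $\int\dot f_0^2/f_0<\infty$. Indeed, letting $\delta\downarrow0$ in $(f_0+\delta)^{1/2}$ shows, by dominated convergence, that $r$ is absolutely continuous with $\dot r=\dot f_0/(2r)\in L^2$. Hence
\[
r(\cdot-t)-r+t\dot r=-t\int_0^1\bigl(\dot r(\cdot-ut)-\dot r\bigr)\,du,
\]
and this has $L^2$ norm $o(t)$ by continuity of translations. In this case $\Gamma_{12}=-\int\sin(kx)\dot f_0(x)\,dx$, which is the form given by LV.

The other condition of LV, their Assumption~(A), asks that $f_0$ be ``a.e.-$\mathcal C^1$''. They treat it as a special case of (A$^{\rm min}$), and so do we. It cannot be read as allowing jumps. For instance, take $f_0(x)=ae^{\cos x}(1+\mathbf 1_{\{|x|<\pi/2\}})$ on $[-\pi,\pi]$ and $\tau_n=(1,0)^\top$. Counting the observations within $n^{-1/2}$ to the right of each jump gives $\Lambda_n/\sqrt n\to-a\log2$ in probability, so that (\ref{lan}) fails.

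\subsection{Locally and asymptotically maximin tests}\label{sec:opt}

Let $\theta$ now be known, and fix $\alpha\in(0,1)$. A test is a measurable function $\psi_n$ of $X_1,\dots,X_n$ with values in $[0,1]$. We write $\E_{f,\lambda}[\psi_n]$ for its expectation under $\PP^{(n)}_{\theta,\lambda;f,k}$. A sequence of tests has \emph{asymptotic level $\alpha$ at $f$} if $\limsup_n\E_{f,0}[\psi_n]\leq\alpha$. As in LV, asymptotic level $\alpha$ under symmetry means that this holds at each base density.

The maximin criterion compares tests by their smallest power over the alternatives at information distance at least $c>0$ from symmetry. For a given $f_0\in\mathcal S$, these form the set
\begin{equation}\label{alt1}
\mathcal A_n=\bigl\{(f_0,\lambda):\ n\lambda^2\gamma_{f_0}\geq c^2,\ |\lambda|<1\bigr\}.
\end{equation}
One may also take the smallest power over all base densities in a class $\mathcal G$ with $f_0\in\mathcal G\subset\mathcal S$, such as $\mathcal G=\mathcal F$. The local alternatives are then
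\begin{equation}\label{alt2}
\mathcal A_n=\bigl\{(f,\lambda):\ f\in\mathcal G,\ n\lambda^2\gamma_{f}\geq c^2,\ |\lambda|\leq\varepsilon_n\bigr\},
\end{equation}
where $\varepsilon_n\in(0,1)$ is any sequence with $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$. A sequence $\phi_n$ of asymptotic level $\alpha$ is \emph{locally and asymptotically maximin} if, for every $c>0$ and every sequence $\psi_n$ of asymptotic level $\alpha$,
\[
\limsup_{n\to\infty}\ \inf_{(f,\lambda)\in\mathcal A_n}\E_{f,\lambda}[\psi_n]\ \leq\ \liminf_{n\to\infty}\ \inf_{(f,\lambda)\in\mathcal A_n}\E_{f,\lambda}[\phi_n].
\]
One proof will cover both choices of $\mathcal A_n$.

\section{The studentized test and its asymptotic properties}\label{known}

Define
\[
T_{n,f}:=\frac{\sum_{i=1}^nS_i}{(n\gamma_f)^{1/2}}\qquad\text{and}\qquad
T_n^*:=\frac{\sum_{i=1}^nS_i}{\bigl(\sum_{i=1}^nS_i^2\bigr)^{1/2}},
\]
where the last denominator is almost surely positive. The parametric and studentized statistics of LV are $|T_{n,f}|$ and $|T_n^*|$; the normal limits in their theorem are to be understood for the signed versions. Let $Z$ be standard normal and let $z>0$ be its upper $\alpha/2$ quantile. The studentized test is $\phi_n^*:=\mathbf 1_{\{|T_n^*|>z\}}$. Its power will be expressed through
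\[
\beta(m):=\PP(|Z+m|>z),\qquad\beta(\pm\infty):=1 .
\]
This function is even. It increases on $[0,\infty]$, because $\sqrt{2\pi}\,\beta'(m)=e^{-(z-m)^2/2}-e^{-(z+m)^2/2}$.

\begin{theor}[LV, Theorem 3.1, there stated for $f_0\in\mathcal F$]\label{main}
Let $\theta$ be known, let $k,k'\geq1$ be integers, and let $f_0\in\mathcal S$. Then, as $n\to\infty$:

\smallskip
\noindent(i) Under $\PP^{(n)}_{\theta,0;f_0}$, $T_n^*\tod\mathcal N(0,1)$. Hence $\E_{f_0,0}[\phi_n^*]\to\alpha$.

\smallskip
\noindent(ii) If $\tau_n\to\tau\in\mathbb R$, then, under $\PP^{(n)}_{\theta,\tau_n/\sqrt n;f_0,k'}$,
\[
T_n^*\tod\mathcal N\bigl(\gamma_{f_0}^{-1/2}C_{f_0}(k,k')\,\tau,\ 1\bigr).
\]

\noindent(iii) Under $\PP^{(n)}_{\theta,0;f_0}$, $T_n^*=T_{n,f_0}+\oP$. Moreover, let $c>0$ and let $\mathcal A_n$ be given by (\ref{alt1}) or (\ref{alt2}). Every sequence of tests $\psi_n$ of asymptotic level $\alpha$ at $f_0$ satisfies
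\begin{equation}\label{maximin}
\limsup_{n\to\infty}\ \inf_{(f,\lambda)\in\mathcal A_n}\E_{f,\lambda}[\psi_n]\ \leq\ \beta(c)\ =\ \lim_{n\to\infty}\ \inf_{(f,\lambda)\in\mathcal A_n}\E_{f,\lambda}[\phi_n^*].
\end{equation}
Thus $\phi_n^*$ is locally and asymptotically maximin against $k$-sine-skewed alternatives, for every symmetric base density.
\end{theor}

The competitors in (iii) have to respect the level only at $f_0$, so they include tests built with knowledge of $f_0$. The proof of the upper bound uses only the two alternatives $(f_0,\pm c/\sqrt{n\gamma_{f_0}})$. Consequently, (\ref{maximin}) also holds for any subsets of the $\mathcal A_n$ that contain these two points. This covers the variant of the maximin criterion in which $\sqrt n\,\lambda$ is kept bounded.

\section{Final comments}\label{fc}

The one-sided problem is settled by the same inequality. Let $z_\alpha$ be the upper $\alpha$ quantile of $Z$. In (\ref{NP}) below, replace $M_n$ by $L_n^+$ and take $K=e^{cz_\alpha-c^2/2}$. The limit of the right-hand side becomes $K\alpha+\PP(Z+c\leq z_\alpha)$. Hence no test of asymptotic level $\alpha$ at $f_0$ has limiting power above $\PP(Z+c>z_\alpha)$ at $\lambda=c/\sqrt{n\gamma_{f_0}}$. By Lemma~\ref{clt}, rejecting when $T_n^*>z_\alpha$, or when $T_{n,f_0}>z_\alpha$, attains this value for every $c>0$.

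The uniform density belongs to $\mathcal S$, and its $1$-sine-skewed versions are cardioid densities. The local asymptotic optimality of the Rayleigh test against cardioid alternatives with a specified mode, which LV treat separately in their Section~6, is therefore a special case.

All these optimality statements concern a known center. When $\theta$ is estimated, the location score has to be taken into account, and Theorem~\ref{ULAN} becomes the natural starting point; see Ameijeiras-Alonso \emph{et al.}~(2021).

\appendix

\section{Proof of Theorem~\ref{ULAN}}\label{appA}

Uniformity in $\theta_n$ comes from rotation invariance, and joint differentiability from multiplying two expansions (compare Proposition~2.1 of Anastasiou \emph{et al.}~2025). The rest is the square-root argument of Le Cam~(1970), as in van der Vaart~(1998, Theorem~7.2), which we give in full.

Both $\Lambda_n$ and $\Delta_n(\theta_n)$ depend on the data and on $\theta_n$ only through the angles $X_i-\theta_n$, which are i.i.d.\ with density $f_0$. We may therefore take $\theta_n=0$. The function $\varphi r$ is the $L^2$ limit of the odd functions $(r(\cdot-t)-r(\cdot+t))/t$. Thus $g$ is odd, $\E[g(X_1)]=0$, and the central limit theorem gives $\Delta_n(0)\tod\mathcal N_2(0,\Gamma)$.

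Put $(t,\ell):=(\tau_{n1},\tau_{n2})/\sqrt n$. Uniformly in $x$,
\[
\bigl(1+\ell\sin(k(x-t))\bigr)^{1/2}=1+\frac\ell2\sin(kx)+O(1/n).
\]
Multiplying this by the expansion of $r(x-t)$ in Assumption~(Q) gives
\begin{equation}\label{W}
W_i:=\frac{r(X_i-t)\bigl(1+\ell\sin(k(X_i-t))\bigr)^{1/2}}{r(X_i)}-1=\frac{\tau_n^\top g(X_i)}{2\sqrt n}+R_i,\qquad n\E[R_1^2]\to0 .
\end{equation}
In particular, $\sum_iR_i^2$ and $\sum_i(R_i-\E[R_i])$ are $\oP$. Write $v_n:=\tau_n^\top\Gamma\tau_n$. From (\ref{W}), the triangle inequality and the law of large numbers for $gg^\top$, we obtain
\begin{equation}\label{three}
2\sum_i(W_i-\E[W_i])=\tau_n^\top\Delta_n(0)+\oP,\quad n\E[W_1^2]=\frac{v_n}4+o(1),\quad\sum_iW_i^2=\frac{v_n}4+\oP .
\end{equation}
Also $\max_i|W_i|=\oP$, because $\max_iR_i^2\leq\sum_iR_i^2$ and, for every $\delta>0$,
\[
\PP\bigl(\max_i|g(X_i)|>\delta\sqrt n\bigr)\leq\delta^{-2}\,\E\bigl[|g(X_1)|^2\mathbf 1_{\{|g(X_1)|>\delta\sqrt n\}}\bigr]\to0 .
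\]
Hence $\sum_i|W_i|^3=\oP$. Finally, $(1+W_1)^2$ is a ratio of densities whose denominator $f_0$ is a.e.\ positive. It therefore has mean one, that is, $2\E[W_1]=-\E[W_1^2]$. By (\ref{log}),
\[
\Lambda_n=2\sum_i\log(1+W_i)=2\sum_i(W_i-\E[W_i])-n\E[W_1^2]-\sum_iW_i^2+\oP,
\]
and (\ref{three}) turns this into (\ref{lan}).\hfill$\square$

\section{Proof of Theorem~\ref{main}}\label{appB}

One lemma describes the statistics under the null and under the alternatives.

\begin{lem}\label{clt}
Let $f_n\in\mathcal S$ and $\lambda_n\in(-1,1)$ satisfy $n\gamma_{f_n}\to\infty$ and
\[
m_n:=\sqrt n\,\lambda_n\,\gamma_{f_n}^{-1/2}C_{f_n}(k,k')\to m\in[-\infty,\infty].
\]
Then, under $\PP^{(n)}_{\theta,\lambda_n;f_n,k'}$, we have $V_n:=\sum_iS_i^2/(n\gamma_{f_n})\to1$ in probability. If $m$ is finite, $T_{n,f_n}$ and $T_n^*$ converge in distribution to $\mathcal N(m,1)$. Otherwise, they tend to $m$ in probability. In both cases $\E[\phi_n^*]\to\beta(m)$. The same holds along subsequences.
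\end{lem}

\noindent\textbf{Proof of Lemma~\ref{clt}.} The i.i.d.\ variables $Y_i:=S_i/\sqrt{n\gamma_{f_n}}$ are bounded by $b_n:=(n\gamma_{f_n})^{-1/2}\to0$. By (\ref{moments}), $\E[Y_i]=m_n/n$ and $\E[Y_i^2]=1/n$. Thus $V_n=\sum_iY_i^2$ has mean $1$ and variance at most $n\E[Y_1^4]\leq b_n^2$, so $V_n\to1$ in probability.

Next, $T_{n,f_n}=\sum_iY_i$ has mean $m_n$ and variance $1-m_n^2/n$. If $m$ is finite, Lindeberg's central limit theorem gives the limit $\mathcal N(m,1)$, since the centered summands are bounded by $2b_n\to0$. If $m$ is infinite, Chebyshev's inequality gives $T_{n,f_n}\to m$ in probability. Both conclusions pass to $T_n^*=T_{n,f_n}/\sqrt{V_n}$.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{main}.} Part~(ii) is the lemma with $f_n=f_0$ and $\lambda_n=\tau_n/\sqrt n$. The case $\lambda_n=0$ gives Part~(i), as well as $T_n^*-T_{n,f_0}=T_{n,f_0}(V_n^{-1/2}-1)=\oP$. It remains to prove (\ref{maximin}).

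\medskip
\emph{No test exceeds $\beta(c)$.} Put $a_n:=c/\sqrt{n\gamma_{f_0}}$. For large $n$, we have $a_n\leq1/2$ and $(f_0,\pm a_n)\in\mathcal A_n$. By (\ref{log}), the likelihood ratios of these two alternatives with respect to $\PP^{(n)}_{\theta,0;f_0}$ are
\[
L_n^\pm=\prod_{i=1}^n(1\pm a_nS_i)=\exp\Bigl(\pm c\,T_{n,f_0}-\frac{c^2}2V_n+\rho_n^\pm\Bigr),\qquad|\rho_n^\pm|\leq na_n^3\to0 .
\]
Under $\PP^{(n)}_{\theta,0;f_0}$, the lemma therefore yields
\[
M_n:=\tfrac12(L_n^++L_n^-)\tod M:=e^{-c^2/2}\cosh(cZ).
\]
Let $K:=e^{-c^2/2}\cosh(cz)$, so that $M>K$ exactly when $|Z|>z$. Since $0\leq\psi_n\leq1$, we have $K\psi_n+M_n(1-\psi_n)\geq\min(K,M_n)$. Taking null expectations gives
\begin{equation}\label{NP}
K\,\E_{f_0,0}[\psi_n]+\E_{f_0,0}[M_n(1-\psi_n)]\ \geq\ \E_{f_0,0}[\min(K,M_n)].
\end{equation}
The function $\min(K,\cdot)$ is bounded and continuous on $[0,\infty)$, so the right-hand side converges to
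\[
\E[\min(K,M)]=K\alpha+\E\bigl[M\,\mathbf 1_{\{|Z|\leq z\}}\bigr]=K\alpha+1-\beta(c).
\]
The last equality holds because $e^{\pm cx-c^2/2}$ times the standard normal density is the $\mathcal N(\pm c,1)$ density. On the left of (\ref{NP}), the first term has upper limit at most $K\alpha$, and the second is one minus the average of the powers of $\psi_n$ at $(f_0,\pm a_n)$. Hence
\[
\limsup_{n\to\infty}\ \tfrac12\bigl(\E_{f_0,a_n}[\psi_n]+\E_{f_0,-a_n}[\psi_n]\bigr)\leq\beta(c).
\]
The infimum over $\mathcal A_n$ is at most this average, which proves the inequality in (\ref{maximin}).

\medskip
\emph{The test $\phi_n^*$ attains $\beta(c)$.} Choose $(f_n,\lambda_n)\in\mathcal A_n$ at which the power of $\phi_n^*$ is within $1/n$ of its infimum over $\mathcal A_n$. Then $n\gamma_{f_n}\to\infty$, since $f_n=f_0$ in case (\ref{alt1}) and $n\gamma_{f_n}\geq c^2/\varepsilon_n^2$ in case (\ref{alt2}). With $k'=k$, we have $m_n^2=n\lambda_n^2\gamma_{f_n}\geq c^2$. Every subsequence thus has a further subsequence along which $m_n\to m\in[-\infty,\infty]$ with $|m|\geq c$. Along it, the lemma gives $\E_{f_n,\lambda_n}[\phi_n^*]\to\beta(m)\geq\beta(c)$. Therefore
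\[
\liminf_{n\to\infty}\ \inf_{(f,\lambda)\in\mathcal A_n}\E_{f,\lambda}[\phi_n^*]\geq\beta(c).
\]
By Part~(i), the inequality in (\ref{maximin}) applies to $\psi_n=\phi_n^*$. So the limit exists and equals $\beta(c)$.\hfill$\square$

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Ameijeiras-Alonso, J., Ley, C., Pewsey, A. and Verdebout, T. (2021). On optimal tests for circular reflective symmetry about an unknown central direction. \emph{Statist. Papers} \textbf{62}, 1651--1674.

Anastasiou, A., Ley, C. and Loizidou, S. (2025). Construction of optimal tests for symmetry on the torus and their quantitative error bounds. arXiv:2510.06055; to appear in \emph{Bernoulli}.

Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{65}, 367--389.

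Garel, B. and Hallin, M. (1995). Local asymptotic normality of multivariate ARMA processes with a linear trend. \emph{Ann. Inst. Statist. Math.} \textbf{47}, 551--579.

Le Cam, L. (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. \emph{Ann. Math. Statist.} \textbf{41}, 802--828.

Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, New York.

Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd edition. Springer, New York.

Ley, C. and Loizidou, S. (2026). Arctan-skewing: a new skewing scheme on the hypertorus. arXiv:2610.13310.

Ley, C. and Verdebout, T. (2014). Simple optimal tests for circular reflective symmetry about a specified median direction. \emph{Statist. Sinica} \textbf{24}, 1319--1339. Preprint version: Simple, asymptotically distribution-free, optimal tests for circular reflective symmetry about a known median direction, arXiv:1303.6584 (2013).

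Meintanis, S. and Verdebout, T. (2019). Le Cam maximin tests for symmetry of circular data based on the characteristic function. \emph{Statist. Sinica} \textbf{29}, 1301--1320.

Neyman, J. and Pearson, E. S. (1933). On the problem of the most efficient tests of statistical hypotheses. \emph{Philos. Trans. Roy. Soc. London Ser. A} \textbf{231}, 289--337.

Pewsey, A. (2004). Testing for circular reflective symmetry about a known median axis. \emph{J. Appl. Statist.} \textbf{31}, 575--585.

Swensen, A. R. (1985). The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. \emph{J. Multivariate Anal.} \textbf{16}, 54--70.

Umbach, D. and Jammalamadaka, S. R. (2009). Building asymmetry into circular distributions. \emph{Statist. Probab. Lett.} \textbf{79}, 659--663.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press, Cambridge.

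\endgroup

\end{document}
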